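# Subterm Traces in Cyclic Equational Reasoning: Same Theorems, Shorter Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CycleQ calculus of Jones, Ong and Ramsay justifies a cyclic equational proof by traces of arbitrary terms, but its decidable soundness check follows only variables. We determine what this restriction loses under the subterm order. It loses no theorems: every proof with term traces becomes a size-change proof once its vertices are specialised to constructor patterns of some finite depth. This holds for every program of the calculus, and for a class of orders that also includes homeomorphic embedding. Yet deciding whether a finite preproof satisfies the subterm trace condition is Π¹₂-complete. What the restriction loses is brevity: no computable function of the sizes of the program and the proof bounds the size of the shortest size-change proof.

## 1 Introduction

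Equations between functional programs often have short circular proofs, in which the goal serves as a lemma in its own derivation. Such an argument is acceptable only if something decreases on the way round. A cyclic proof system must therefore say what may be measured. This choice affects how proofs are checked and, potentially, what can be proved.

CycleQ [11] makes the choice twice. Its declarative system admits traces of arbitrary terms. Its implementation admits only variables under the subterm order, so that the size-change principle [12] applies. In this paper, we ask what is lost between the two when the order is kept fixed.

### 1.1 Terms and Variables as Traces

Consider the following program and the goal len (butLast xs) ≐ pred (len xs).

```
butLast Nil                  = Nil
butLast (Cons x Nil)         = Nil
butLast (Cons x (Cons y ys)) = Cons x (butLast (Cons y ys))
```

The obvious proof performs two case analyses and then uses the goal as a lemma, with xs instantiated to Cons y ys. A term trace sees that Cons y ys is a proper subterm of Cons x (Cons y ys). The size-change check rejects the proof, because xs is not instantiated to a variable.

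Here the repair is easy. We add a copy of the goal specialised to Cons y ys, resolve its first case analysis, and follow ys.

In general, however, a trace term is an unbounded memory. It can record any number of case analyses and later use them to rebuild a value. It can also become closed, wait, and re-enter an unrelated variable. Different paths may use terms of different sizes, and it is not enough to inspect periodic paths. Our main theorem says that specialisation to some finite depth nevertheless always suffices.

### 1.2 What Term Traces Can Do

The theorem does not hold because term traces are weak. The authors of CycleQ remark that their generic trace condition is undecidable. We show that the subterm order alone makes it as hard as its logical form permits. Thus *being* a proof is Π¹₂-complete, whereas *having* a proof is recursively enumerable. We also show that this power can shorten proofs by a non-computable amount.

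**Contributions.**

- For the subterm order, homeomorphic embedding, and any other *structural* order (Definition 2.5), every proof unfolds into a size-change proof over the same program. The new proof uses only constructor instances of the original equations, and reflexivity (Theorem 4.6).
- The global condition for the subterm order is Π¹₂-complete, already over one datatype of words (Theorem 5.2).
- The cost of passing to size-change proofs has no computable bound in the sizes of the program and the proof, whatever lemmas the new proof uses (Theorem 6.3).

**Outline.** Section 2 recalls the calculus. Section 3 defines the unfolding, and Section 4 shows that it eliminates term traces. Sections 5 and 6 give the lower bounds, and Section 7 discusses related work. Proofs are in the appendices.

## 2 Preliminaries

We follow [11]. **Terms** are simply typed applicative terms over variables and a finite signature of defined symbols and constructors. The arguments of a constructor have datatype types. A **program** is a complete, confluent and weakly normalising rewrite system. An **equation** Γ ⊢ M ≐ N is an unordered pair of terms of a datatype. It is **valid** if the two sides of every ground instance have the same normal form. The finite environment Γ may contain variables that occur in neither side.

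**Definition 2.1.** A **preproof** is a finite graph in which each vertex v carries an equation e(v), with environment Γ_v, that follows from its successors by one of these rules.

- (Refl) Γ ⊢ M ≐ M has no premises.
- (Reduce) Γ ⊢ M ≐ N follows from Γ ⊢ M′ ≐ N′ if M →\* M′ and N →\* N′.
- (Subst) Γ ⊢ C[Mθ] ≐ L follows from the *lemma* Δ ⊢ M ≐ N and the *continuation* Γ ⊢ C[Nθ] ≐ L.
- (Case) An equation follows from its instances under [k x̄/x], one for each constructor k of the type of x, with x̄ fresh.

The substitution θ is part of the rule instance, and sends every variable of Δ to a term over Γ. An edge out of (Case) is a **case edge** [k x̄/x]. Every other edge is an **assignment edge**, labelled by θ for a lemma and by the identity otherwise. Paths are sequences of edges.

**Definition 2.2.** A **≤-trace** along a path is a sequence of terms Tᵢ, each over the environment at its position, such that

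- Tᵢ₊₁θ ≤ Tᵢ on an assignment edge θ;
- Tᵢ₊₁ ≤ Tᵢ[k x̄/x] on a case edge.

A strict inequality is a **progress point**, and a trace with infinitely many is **progressing**. A **≤-proof** is a preproof in which every infinite path has a suffix with a progressing ≤-trace.

**Definition 2.3.** A **thread** is a sequence of variables yᵢ with θ(yᵢ₊₁) = yᵢ on assignment edges. On a case edge, either yᵢ₊₁ = yᵢ ≠ x, or yᵢ = x and yᵢ₊₁ is among x̄. The latter is a progress point. A **size-change proof** is a preproof in which every infinite path has a suffix with a progressing thread.

Every size-change proof is a ⊴-proof, where ⊴ is the subterm order. We use two known results.

**Theorem 2.4.**

(a) [12] *It is decidable whether a preproof is a size-change proof. If it is not, there is a non-empty closed path u such that no suffix of u^ω has a progressing thread.*

(b) [11] *Every equation in a size-change proof is valid.*

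The **depth** of an occurrence is the number of times that the route to it from the root enters the argument of an application. The **height** ht(M) is the greatest depth in M.

**Definition 2.5.** A partial order ≤ on terms is **structural** if its strict part is well-founded and closed under substitution, and M ≤ N implies:

- (O1) each variable and each defined symbol occurs at least as often in N as in M;
- (O2) ht(M) ≤ ht(N), and a variable at depth d in M occurs at depth at least d in N.

The subterm order is structural. So is homeomorphic embedding, in which M arises from N by repeatedly replacing a subterm with one of its own subterms.

**Remark 2.6 (Assumptions).** Stability and well-foundedness alone would not do. Take the rules f x → S x, g Z → Z and g (S x) → S Z, and the order whose only strict pairs are f L < S L. To derive the invalid equation g x ≐ Z, analyse x, rewrite g (S x′) to g (f x′), and use the goal as a lemma. The trace x, S x′, S x′, x, … progresses. Hence the global soundness theorem of [11] needs a further hypothesis on the order. Theorem 2.4(b) is unaffected: along a thread, the normal form of the traced value is preserved, except at progress points, where it shrinks.

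## 3 Unfolding a Preproof

Fix a preproof P. We execute its paths symbolically, remembering constructors down to a depth b ≥ 1.

**Definition 3.1.** A **shape** is either a variable, called a **hole**, or a constructor applied, perhaps partially, to shapes. A **state** at v is a type-preserving substitution of shapes for Γ_v in which no hole occurs twice. It is a **b-state** if all its constructors have depth less than b. The **blank** state sends every variable to a hole.

We identify states that differ by a renaming of holes, so there are finitely many b-states.

The **truncation** ⌊M⌋_b is k ⌊M₁⌋_{b−1} … ⌊M_m⌋_{b−1} if b > 0 and M = k M₁ … M_m for a constructor k. Otherwise it is a new hole. We call this new hole

- a **copy** of M, if M is itself a hole;
- an **overflow**, if M is headed by a constructor;
- **opaque**, if M is headed by a defined symbol, or by a hole with at least one argument.

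**Definition 3.2.** A **b-run** along a path is a sequence of b-states in which each state s determines the next state s′ as follows.

- On an assignment edge, s′(y) = ⌊θ(y)s⌋_b. Let δ send each new hole to the subterm it replaced, so that s′(y)δ = θ(y)s.
- On a case edge where s(x) is a hole h, the variables x̄ receive new holes h̄. We say that h is **split** and that h̄ are its **children**.
- On a case edge where s(x) = k p̄, the variables x̄ receive p̄, and the analysis is **resolved**. If s(x) has another constructor at its head, the run does not exist.

On case edges the other variables keep their shapes, and a hole that persists counts as its own copy. A thread of a run is a sequence of holes, each a copy or a child of the previous one. It progresses when it passes to a child.

**Definition 3.3.** The **unfolding** P_b has a vertex (v, s) for every b-state s at v. Its equation is e(v)s, and its environment consists of the holes of s. The edges are the steps of b-runs.

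**Lemma 3.4.** *After the insertion of renaming steps, P_b is a preproof. It is a size-change proof if and only if every infinite b-run has a suffix with a progressing thread.*

The blank states reproduce the equations of P. For the example of Section 1.1, P₁ is already a size-change proof.

Write s ⊑ t if t is a substitution instance of s. Forgetting constructors neither blocks a path nor creates a progressing thread.

**Lemma 3.5.** *Let b ≤ B, and let s ⊑ t be a b-state and a B-state. If the B-run from t along a path exists, then so does the b-run from s, and ⊑ holds at every position. If b = B and a suffix of the run from s has a progressing thread, then so does a suffix of the run from t.*

Traces can also be transferred to runs.

**Lemma 3.6.** *Let ≤ be structural. Let (Tᵢ) be a ≤-trace along a path with run (sᵢ), and put Uᵢ = Tᵢsᵢ. Then*

- *Uᵢ₊₁δ ≤ Uᵢ on an assignment edge;*
- *Uᵢ₊₁ ≤ Uᵢ[k h̄/h] when h is split;*
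- *Uᵢ₊₁ ≤ Uᵢ when a case analysis is resolved.*

*The inequality is strict at progress points. If a copy or child of h occurs in Uᵢ₊₁, then h occurs in Uᵢ.*

## 4 Eliminating Term Traces

Throughout this section, ≤ is structural. We suppose that no unfolding is a size-change proof, and build a path of P without a progressing trace. We cannot expect that path to be periodic.

**Example 4.1.** Over the signature {Z, S}, take a vertex x, y ⊢ Z ≐ Z with two loops. The first assigns S x to x and removes two successors from y by case analysis. The second does the same with x and y exchanged. The Z-branches are closed by (Refl).

Every period decreases x or y overall. So every ultimately periodic path has a progressing ⊴-trace, made of terms Sⁿ x or of terms Sⁿ y. But a trace Sⁿ x cannot survive n + 1 consecutive uses of the first loop, and likewise for y and the second loop. A path that alternates between the loops in sufficiently fast-growing blocks therefore has no progressing trace.

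We generalise this construction by measuring how deeply a value is buried under new symbols.

**Definition 4.2.** An assignment edge has a **link** x → y of weight d whenever x occurs at depth d in θ(y). A case edge has a link of weight −1 from x to each of x̄, and a link z → z of weight 0 for each other variable. A **lineage** is a sequence of consecutive links, possibly empty. Its **weight** is the sum of their weights, and its **rise** is the greatest weight of a contiguous part of it.

Let γ ≥ 1 bound the heights of all the terms θ(y) in P.

**Lemma 4.3.**

(a) *The height of a trace grows by at most one per edge.*

(b) *If a lineage of weight d leads from x at position i to y at position j, and y occurs in the trace term Tⱼ, then x occurs in Tᵢ at depth at least d.*

(c) *In a run from the blank state, let r be the greatest weight of a lineage ending in y at position j. The shape of y there has height at most r + γ. After an assignment edge, so does the term whose truncation produced it.*

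**Definition 4.4.** The holes of a run are **labelled** as follows. Each initial hole h has the label (h, =). New overflow and opaque holes are labelled *overflow* and *opaque*. Copies and children inherit their labels, except that the children of a hole labelled (h, =) are labelled (h, <).

The next lemma divides the variables into two kinds. On the *tame* variables, a fixed amount of information suffices. From the *wild* variables, all traces of bounded initial height can be expelled at once.

**Lemma 4.5.** *Suppose that no P_B is a size-change proof. Then there are a vertex v, a partition of Γ_v into tame and wild variables, a state s\* at v, and a set F of holes of the tame variables in s\*, with the following property. For every sufficiently large b and every D, some non-empty closed path w at v satisfies:*

- (W1) *The b-run along w from s\* exists, and its final state agrees with s\* on the tame variables. We use this agreement to identify their initial and final holes.*
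- (W2) *At the end of this run, each hole of a tame variable is labelled opaque, (h, =) or (h, <), with h ∈ F. Each h ∈ F is labelled (h, =).*
- (W3) *No ≤-trace along w that starts with height at most D ends in a term containing a wild variable.*

Concatenating such paths, with b and D growing quickly, defeats every trace. This gives our main result.

**Theorem 4.6 (Elimination of term traces).** *If ≤ is structural and P is a ≤-proof, then P_b is a size-change proof for some b.*

**Corollary 4.7.** *Over any program, the same equations have size-change proofs, ⊴-proofs, and proofs for homeomorphic embedding. These equations form a recursively enumerable set. Proofs for any structural order are sound.*

In particular, a prover may test P₁, P₂, … in turn. This procedure succeeds on every ≤-proof without being told the structural order ≤, and whenever it succeeds the equations of P are valid.

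## 5 Verifying Term Traces

The procedure just described may also accept preproofs that are not ⊴-proofs. Recognising exactly the ⊴-proofs is much harder.

Let Word be the datatype with constructor Nil and unary constructors 0, 1, # and ⋆. There are no defined symbols. For a string σ, write σ·y for the letters of σ applied to y, with the leftmost letter outermost.

### 5.1 Programming with Traces

We describe preproofs as flowcharts over registers of type Word. Every vertex carries the equation Nil ≐ Nil.

- An assignment is a (Subst) whose continuation is (Refl).
- A non-deterministic choice is a (Subst), with the identity substitution, in which both premises continue.
- read(y, a) analyses y, continues in the branch for a, and renames the tail to y.
- park(y) copies y to a temporary variable, analyses the copy, and continues in the branch for Nil.

Unused branches are closed by (Refl).

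A bare unary constructor admits no further progress. A progressing trace therefore consists of terms σ·y and **parked** terms σ·Nil, and progress is the deletion of a non-empty prefix of σ. Up to such deletions, the instructions act as follows.

| Instruction | Effect on a trace |
|---|---|
| y := Nil | σ·Nil may become σ·y |
| z := a·y (possibly z = y) | σa·y may become σ·z |
| read(y, a) | σ·y becomes σa·y |
| park(y) | σ·y may become σ·Nil |

Otherwise the term is unchanged, unless its register is overwritten, in which case the trace is lost. So a trace behaves as a stack, on which reading pushes and building pops.

### 5.2 The Reduction

By the normal form theorem [15], every Π¹₂ set A has a presentation

e ∈ A ⇔ ∀X ∈ 2^ω ∃Y ∈ 2^ω (Y has infinitely many ones, and ∀n R(e, X↾n, Y↾n)),

where R is decidable and is closed under taking prefixes of the two strings. Here Y codes a function by the gaps between its ones.

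Given e, take a machine with finite control, a main stack and some work stacks. It first clears the main stack, and then repeats the following **round**.

1. Clear the work stacks, and move the bit string on the main stack to them.
2. Clear the main stack. Write the string back, extended by a non-deterministically chosen bit, and call the result ξ.
3. For each bit string τi of length |ξ| with R(e, ξ, τi), perform emit(τ, i).

Clearing a stack leaves a bottom marker #. A popped marker is immediately pushed back, and otherwise only bits are pushed on the main stack. To pop, the control chooses a letter, and the pop is **legal** if that letter is on top. We arrange that every route through a complete round, legal or not, clears each stack once.

The preproof P(e) is the control graph of this machine. It has a register for each stack and three more registers z, t and n. Operations are translated as follows.

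- *Clear y:* y := Nil; read(y, #).
- *Push a on y:* read(y, a).
- *Pop a from y:* for each letter a′ ≠ a, execute z := a′·y; read(z, ⋆); park(z). Then execute y := a·y.
- *emit(τ, i):* execute t := Nil, and then t := a·t for the letters a of #τ from right to left. If i = 1, execute read(t, ⋆). Read the letters of #τi from t, from left to right, and then park(t). The machine issues these instructions one at a time, using its stacks to hold τ.

Finally, each round starts with n := Nil, and each transition of the machine starts with read(n, ⋆).

A path need not be a legal execution. However, the first illegal pop after a stack is cleared lets a trace escape through z and progress. Along a legal execution, a trace can progress for ever only by following a witness Y through the emissions.

**Lemma 5.1.** *P(e) is a ⊴-proof if and only if e ∈ A.*

**Theorem 5.2.** *The set of ⊴-proofs over the datatype Word, with no defined symbols, is Π¹₂-complete.*

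## 6 The Cost of Elimination

The preproofs of Section 5 have a trivial conclusion. We now use closed trace terms to shorten proofs of non-trivial equations.

Let 𝔐 be a deterministic machine with counters c₁ and c₂, initially zero, which accepts, rejects or diverges. A *test* branches on whether a counter is zero, and decrements it if it is not.

We build a counter program Q with an input counter i and further counters p, c₁, c₂ and z, initially zero. It makes repeated **attempts** to simulate 𝔐 from the start, using p as a pool of tokens.

- Before incrementing c₁ or c₂, it takes a token from p. After a decrement, it returns one.
- If a token is needed and p is zero, it empties c₁ and c₂ into p and tests i. If i is zero, it *stops*. Otherwise it moves one token from i to p and starts a new attempt.
- If 𝔐 accepts, it stops. If 𝔐 rejects, it empties c₁ and c₂ into p and *exits* with output p.

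Immediately after each decrement of a counter c ≠ z, it performs a **probe**: it sets z := c and counts z down to zero. Probes do not affect the other counters.

In a **lossy** execution, any test may take its zero branch, which sets the counter to zero. We ignore probes in lossy executions.

**Lemma 6.1.** *Suppose that 𝔐 halts, and let μ be the greatest value of c₁ + c₂ in its run. If 𝔐 rejects, then Q on input μ exits with output μ. If 𝔐 accepts, then every lossy execution of Q keeps p + c₁ + c₂ ≤ μ, and any output is smaller than the input.*

We turn Q into a program R_𝔐 over the natural numbers. Each control point q has a function f_q, whose arguments are a clock and the counters c̄ = i, p, c₁, c₂, z. We put f_q Z c̄ → Z. The term f_q (S n) c̄ reduces to Z at a stop and to S p at an exit. Otherwise it reduces to f_{q′} n c̄′, as the instruction dictates. We also define:

```
sel Z     Z     u v = u        sel Z     (S y) u v = v
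sel (S x) (S y) u v = sel x y u v
sel (S x) Z     u v = v
```

The program is complete and orthogonal, and it terminates by a lexicographic path order. Let 0 be the entry point of Q, and abbreviate

G(n, m) := sel (f₀ n m Z Z Z Z) (S m) (S Z) Z.

The equation G(n₀, m) ≐ Z is valid exactly when Q never outputs its own input.

**Lemma 6.2.** *From 𝔐 one can compute a preproof of G(n₀, m) ≐ Z over R_𝔐 which is a ⊴-proof if 𝔐 accepts.*

The trace that justifies this preproof waits at the term S^μ Z. The number μ is written nowhere in the preproof, and this is the source of the saving. We measure size by the number of symbols, including types and substitutions.

**Theorem 6.3 (Speed-up).** *There is no computable g such that, whenever an equation has a ⊴-proof of size at most ℓ over a program of size at most ℓ, it has a size-change proof of size at most g(ℓ) over that program. This holds even for terminating first-order programs over the natural numbers.*

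Consequently, the depth b in Theorem 4.6 has no computable bound.

## 7 Related Work and Conclusion

Global trace conditions usually give each vertex finitely many objects to trace [4]. They are then decidable and amount to size-change termination [12]. Recent work in this setting simplifies the condition for injective trace relations [3] and translates cyclic proofs into inductive ones [8]. The declarative system of CycleQ falls outside it, because each vertex has infinitely many trace terms. Theorem 4.6 reduces that system to the finite setting for structural orders.

The closest work on termination is due to Ben-Amram and to Hyvernat. Ben-Amram [2] adds integer differences to size-change graphs, and shows that the resulting problem is undecidable in general but decidable without fan-in. Our weighted links resemble his constraints. Hyvernat [9] obtains a sound termination test by tracking constructors and destructors up to chosen bounds. The unfolding of Section 3 is likewise a familiar construction, combining depth-bounded abstraction [16] with specialisation to call patterns [14]. Our contribution is its completeness for an unbounded condition that is not determined by periodic paths.

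Finkel [7] proved that universality is Π¹₂-complete for one-counter and context-free ω-languages, and this suggested Theorem 5.2. His automata have freely chosen control and a fixed initial configuration. A trace has neither, since it may begin at any position with any term. Ito and Tatsuta [10] find a related gap for infinite, non-regular proofs: provability in LKID^ω is Π¹₁-complete, although its definition is only Π¹₂.

Rewarding a trace when a simulation cheats follows undecidability proofs for energy games [5]. Simulation within a budget that can only be lost comes from work on reset nets and lossy counter machines [6, 13].

For the subterm order, then, restricting traces to variables changes the length of proofs but not which equations have them. Our theorem does not cover general reduction orders [1], which may duplicate variables or introduce defined symbols. We also leave open the exact complexity of the subterm condition over the natural numbers alone.

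## A Proofs for Section 3

**Proof of Lemma 3.4.** Consider the rule at v.

- (Refl) and (Reduce) are closed under substitution. An identity assignment only renames holes.
- For (Subst), let s′ be the state at the lemma. Since s′(y)δ = θ(y)s, we obtain an instance of (Subst) with context Cs and substitution δ.
- A split is an instance of (Case) on h, because h occurs in no shape other than s(x).
- A resolved analysis has a single successor with the same equation. It is an instance of (Reduce) with no reduction steps.

If the holes of a successor must be renamed, insert a (Subst) with the trivial context and a (Refl) continuation. In each case, the threads of Definition 2.3 are exactly those of the run. ∎

**Proof of Lemma 3.5.** If s ⊑ t, then θ(y)t is an instance of θ(y)s, so ⌊θ(y)t⌋_B is an instance of ⌊θ(y)s⌋_b. On a case edge, s(x) is either a hole or has the same head as t(x). So the step from s exists and preserves ⊑.

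For the second claim, write tᵢ = sᵢρᵢ. Let (hᵢ) be a progressing thread, and put qᵢ = ρᵢ(hᵢ). If hᵢ₊₁ is a copy of hᵢ, then qᵢ₊₁ is qᵢ or a truncation of it. If hᵢ₊₁ is a child, then either qᵢ is a hole with child qᵢ₊₁, or qᵢ₊₁ is an argument of qᵢ.

Thus the number of constructors in qᵢ never grows, and while it is positive it falls at every progress point. Eventually every qᵢ is a hole. From then on (qᵢ) is a thread with the same progress points as (hᵢ). ∎

**Proof of Lemma 3.6.** On an assignment edge, apply sᵢ to Tᵢ₊₁θ ≤ Tᵢ. On a case edge, apply sᵢ₊₁ to Tᵢ₊₁ ≤ Tᵢ[k x̄/x]. Substitution preserves both ≤ and <. The last claim follows from (O1). ∎

## B Proofs for Section 4

**Proof of Lemma 4.3.** (a) We have ht(T) ≤ ht(Tθ) and ht(T[k x̄/x]) ≤ ht(T) + 1. Now use (O2).

(b) Consider a single link x → y of weight d, with y at depth a in Tᵢ₊₁. On an assignment edge, x occurs at depth a + d in Tᵢ₊₁θ. On a case edge, (O2) puts y at depth at least a in the instantiated Tᵢ, and undoing the instantiation subtracts one exactly when y is fresh. In both cases x occurs in Tᵢ at depth at least a + d, by (O2). Now induct along the lineage.

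(c) Induct along the run. A leaf of θ(y)s is either a symbol of θ(y), at depth at most γ, or has depth at most d + ht(s(x)) for a link x → y of weight d. Truncation does not increase height. On a case edge, each fresh variable receives a shape of height at most max(0, ht(s(x)) − 1). ∎

**Proof of Lemma 4.5.**

*Choosing cycles.* By Theorem 2.4(a) and Lemma 3.4, each B has a non-empty closed path u_B in P, and a B-run along its infinite repetition, with no progressing thread on any suffix. By Lemma 3.5, we may start this run from the blank state. The states after successive copies of u_B then increase under ⊑, so they stabilise at some t_B.

For a variable y at the base of u_B, let r_B(y) be the supremum of the rises of all lineages that end in y at the end of a power of u_B. The supremum may be infinite. Pass to an infinite set of values of B with a common base v and a constant K such that each y ∈ Γ_v is of one of two kinds:

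- **tame**: r_B(y) ≤ K for all these B;
- **wild**: r_B(y) > K for all these B, and r_B(y) tends to infinity.

*The tame variables.* Call a variable at a position of (u_B)^m *relevant* if a lineage leads from it to a tame variable y at the end. A relevant variable x at the start is tame, because extending lineages gives r_B(x) ≤ r_B(y). The shape of a relevant variable is computed from the shapes of relevant variables at the previous position.

The run from t_B is a tail of a run from the blank state. In that longer run, every lineage ending in a relevant variable has weight at most K. By Lemma 4.3(c), relevant shapes have height at most K + γ, even before truncation.

In particular, t_B has finitely many possible restrictions to the tame variables. Thin the set of B so that they coincide. Let s\* be this common restriction, extended by holes on the wild variables. Let H be the set of holes of the tame variables.

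Suppose K + γ < b ≤ B. Since s\* ⊑ t_B, the b-run along (u_B)^m from s\* exists. By induction along the path, it agrees on the relevant variables with the B-run from t_B, labels included, and creates no overflow there. So (u_B)^m satisfies (W1), and no hole of H ends with the label overflow.

Define a partial function o on H by o(h′) = h if h′ is labelled (h, =) or (h, <) after one copy of u_B. The corresponding function for m copies is o^m. Let F be the set of periodic points of o, and thin again so that F is independent of B.

If m is a positive multiple of |H|!, then o^m has image F and fixes F pointwise. No h ∈ F ends with the label (h, <), since repeating its thread would give a progressing thread in the run from t_B. So (u_B)^m satisfies (W2).

*The wild variables.* Fix b > K + γ and D. The *configuration* at a position of the b-run from s\* consists of the vertex, the state and the labels. A configuration and an edge determine the next configuration. The *colour* of a variable z at a position consists of

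- z itself;
- the configuration;
- the relation recording which variables at this position have lineages to which variables at the end.

The number of colours has a bound κ independent of B and m. Choose B ≥ b, and a positive multiple m of |H|!, such that every wild y is the end of a lineage along (u_B)^m with rise greater than γκ. One m serves for all y, since a lineage for one power is also one for every higher power.

Consider a part of this lineage with weight greater than γκ. Each link adds at most γ, so its partial sums reach a new maximum at more than κ positions. Two of these positions have the same colour. Between them lies a closed path λ_y that restores the configuration and has a lineage of positive weight from some z_y to itself.

For each wild y, insert a block of n_y further copies of λ_y at the later of the two positions. Blocks at the same position are ordered arbitrarily. Choose the numbers from left to right, so that n_y exceeds D plus the length of the new path before its block. Call the result w.

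Every block restores the configuration, so w satisfies (W1) and (W2). Prefixing λ_y to the original suffix also leaves its lineage relation unchanged, because the two colours agree. By induction from the right, all these relations survive the insertions. Hence a lineage still leads from z_y, at the end of its block, to y at the end of w.

Suppose that a trace along w starts with height at most D and ends in a term containing y. By Lemma 4.3(b), it contains z_y at the end of the block. By the same lemma, it has height at least n_y at the start of the block. This contradicts Lemma 4.3(a), and proves (W3). ∎

**Proof of Theorem 4.6.** Suppose that no unfolding is a size-change proof. Choose paths w₁, w₂, … from Lemma 4.5, using for wⱼ the parameter

Dⱼ = j + |w₁ ⋯ wⱼ₋₁|

and a sufficiently large bⱼ that exceeds Dⱼ plus the height of every shape in s\*. We call the wⱼ *rounds*.

Since P is a ≤-proof, some suffix of w₁w₂⋯ has a progressing trace (Tᵢ). By Lemma 4.3(a), its height at the start of wⱼ is at most Dⱼ for all large j. By (W3), at all late boundaries between rounds it contains only tame variables. We discard the earlier rounds.

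Annotate each wⱼ with its own labelled bⱼ-run from s\*, and put Uᵢ = Tᵢsᵢ. By (W1), the two definitions of Uᵢ at a boundary agree. Only the labels are reset there. We proceed in three steps.

*Step 1: opaque holes disappear.* Give a hole whose type has n arguments the mass n. Give a defined symbol whose type has n arguments the mass n + 1, and give constructors mass 0. The mass of a term is the sum over its leaves. By (O1), it is monotone in ≤.

A split involves only holes of mass 0. A copy has the mass of its original. An overflow is an argument of a constructor, so it has mass 0. An opaque hole has strictly smaller mass than the head of the term it replaces.

By Lemma 3.6, the mass of Uᵢ therefore never grows, and it falls whenever Uᵢ₊₁ contains a newly created opaque hole. This happens only finitely often. By the last claim of that lemma, in all late rounds no hole labelled opaque occurs in any Uᵢ.

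*Step 2: only unsplit copies of F remain.* Call a hole *counted* if it is labelled (h, =) with h ∈ F. Let nᵢ be the number of occurrences of counted holes in Uᵢ.

Within a round, a counted hole is a copy of a counted hole. By Lemma 3.6 and (O1), nᵢ never grows, and it falls if a counted hole occurring in Uᵢ is split. It does not grow at a boundary either. The holes counted after the reset are those of F, and by (W2) they were counted before it. So nᵢ is eventually constant.

In a late round, then, no counted hole occurring in Uᵢ is split. By the last claim of Lemma 3.6, no hole labelled (h, <) with h ∈ F occurs in any Uᵢ. By (W2) and Step 1, every hole of Uᵢ at the end of the round is counted. Since nᵢ is constant, all are still counted after the reset.

*Step 3: progress stops.* At the start of a late round wⱼ, all holes of Uᵢ are counted and ht(Uᵢ) < bⱼ. We show that both properties persist through the round.

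On a case edge, a split hole cannot occur in Uᵢ, by Step 2. Hence Uᵢ₊₁ ≤ Uᵢ, and both properties follow from (O1) and (O2).

On an assignment edge, let y occur in Tᵢ₊₁. Then θ(y)sᵢ is a subterm of Tᵢ₊₁θsᵢ ≤ Uᵢ, so its height is less than bⱼ. Its truncation creates no overflow, and by Step 1 it creates no opaque hole. Thus all holes of Uᵢ₊₁ are copies of holes of Uᵢ, and both properties follow from Uᵢ₊₁δ ≤ Uᵢ.

Let U° be the result of replacing all holes of each type in U by one fixed variable of that type. We have shown that U°ᵢ₊₁ ≤ U°ᵢ at every late step, strictly at progress points. There are infinitely many progress points, which contradicts well-foundedness. ∎

**Proof of Corollary 4.7.** A thread is a ⊴-trace, and a ⊴-trace is an embedding trace, with the same progress points. Theorem 4.6 closes the cycle of inclusions. Preproofs can be enumerated together with their reduction sequences, and filtered using Theorem 2.4(a). Soundness follows from Theorems 4.6 and 2.4(b). ∎

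## C Proofs for Section 5

**Proof of Lemma 5.1.** A *lifetime* of a stack lasts from one clearing to the next. It is *faulty* if it contains an illegal pop. Suppose e ∈ A, and consider an infinite path.

- *There are finitely many rounds.* Then n is eventually never reset and is read infinitely often. It supplies a progressing thread.

- *There are infinitely many faulty lifetimes.* Infinitely many belong to one stack y. The trace waits at Nil and enters y at the start of each of them. Its string equals the contents of the stack until the first illegal pop. At that point the true top letter is some a′ other than the chosen letter. The trace moves to z at z := a′·y, reads ⋆ and parks. It then progresses to Nil.

- *Otherwise,* all late rounds execute legally, starting from some bit string on the main stack. The strings ξ converge to some X. Take a witness Y for X. The trace #(Y↾m)·Nil passes through emit(Y↾m, Y(m)) and becomes #(Y↾(m+1))·Nil, with an extra ⋆ in front if Y(m) = 1. Deleting each ⋆ gives infinitely many progress points.

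Conversely, suppose e ∉ A. Take an X with no witness, and the legal execution that chooses the bits of X. Suppose that some suffix has a progressing trace. Only reading lengthens its string, so it undergoes infinitely many reads.

The trace is parked at some time. Otherwise, in n or a stack register it would be lost at the next reset, unless it moved to z. In z or t it would be lost at the next use of that register, or never be read again.

From a parked term, it can enter only n, t or a stack register. In n it is lost. If it enters a stack register at a clearing, then at each pop of a letter a its string is empty or ends in a, because the pop is legal. So it cannot move to z, and it is lost by the next clearing. Hence it passes through infinitely many emissions and is parked between them.

Up to deletions, emit(τ, i) turns σ#τ·Nil into σ⋆ⁱ#τi·Nil. To pass a later emit(τ′, i′), the trace must retain its last #, and τ′ must equal τi. These strings therefore converge to some Y. We have R(e, X↾m, Y↾m) for all large m, and hence for all m.

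The part of the string before the last # shrinks at every progress point and grows only when i = 1. So Y has infinitely many ones. It is a witness for X, a contradiction. ∎

**Proof of Theorem 5.2.** The global condition says that for every path there are a suffix and a sequence of terms with an arithmetical property. It is therefore Π¹₂. Lemma 5.1 reduces every Π¹₂ set to it. ∎

## D Proofs for Section 6

**Proof of Lemma 6.1.** Every attempt starts with c₁ = c₂ = 0. If 𝔐 rejects, the exact attempts with 0, …, μ − 1 tokens run out of tokens. The attempt with μ tokens exits with output μ.

Suppose that 𝔐 accepts. The number of tokens held in p, c₁ and c₂ grows only between attempts, and then by one. An attempt that starts with μ tokens and loses none follows 𝔐 to acceptance. So if such an attempt is followed by another, it has lost a token. By induction, no attempt starts with more than μ tokens.

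An attempt that reaches the rejecting state must also have lost a token. The output is then smaller than the number of tokens drawn from i. ∎

**Proof of Lemma 6.2.**

*The preproof.* We use four lemmas. In (L2), C is any context whose variables differ from those displayed.

- (L1) sel x y u u ≐ u
- (L2) sel x y C[u] v ≐ sel x y C[sel x y u u′] v
- (L3) sel x y (S u) (S v) ≐ S (sel x y u v)
- (L4) sel x y x y ≐ y

Each has a size-change proof. Analyse x and y. Three cases reduce to (Refl), and the fourth uses the lemma itself at the predecessors of x and y. For (L4), apply (L3) first.

The root is G(n₀, m) ≐ Z. For each control point q, there is a vertex

E_q: sel (f_q n c̄) (S m) G(n₀, m) Z ≐ Z.

At the root, (L2) with the trivial context and u′ := Z rewrites G(n₀, m) to

sel (f₀ n₀ m Z Z Z Z) (S m) G(n₀, m) Z.

We then use E₀ as a lemma, with n := n₀, i := m and the other counters set to Z.

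At E_q, analyse n. The Z-branch reduces to (Refl), and so does the other branch at a stop. At an ordinary instruction, analyse the tested counter if there is one, reduce, and use the next E_{q′} as a lemma. The zero branch of a test of c thereby assigns c := Z. All these uses of E_{q′} have the continuation Z ≐ Z.

At an exit, the goal reduces to sel p m G(n₀, m) Z ≐ Z. Treat the two occurrences of m inside G in turn. By (L4), replace each with sel p m p m, and by (L2), replace that with p. This gives sel p m G(n₀, p) Z ≐ Z. Use the root as a lemma, with m := p, and close the continuation by (L1).

*The global condition.* Suppose that 𝔐 accepts, and take an infinite path. If it enters the proofs of (L1)–(L4), it stays there and has a progressing thread. If it avoids them and visits the root finitely often, then n supplies a progressing thread.

Otherwise, a suffix of the path consists of infinitely many rounds, each a route through Q from entry to exit. Give the counters other than z integer *nominal values*. A counter has value 0 whenever it is assigned Z, and increments and decrements add 1 and −1. After the first round, i starts with the final value of p in the previous round.

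An *underflow* is a decrement at nominal value 0. Its *history* runs back to the last assignment of Z to that counter, passing from i to the previous round's p when necessary. A history spans at most two rounds. Call an underflow *cheap* if the earlier values in its history lie between 0 and μ. We claim that there are infinitely many cheap underflows.

Until its first underflow of p, c₁ or c₂, a round is a lossy execution for some sufficiently large input. By Lemma 6.1, that underflow is cheap. This proves the claim if infinitely many rounds contain such an underflow.

If not, the same lemma keeps p between 0 and μ in all late rounds. A late round in which i does not underflow is a lossy execution on the previous output, so it produces a smaller output. Outputs cannot decrease for ever. Hence i underflows in infinitely many rounds, and its first underflow in each late round is cheap. This proves the claim.

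Choose infinitely many cheap underflows whose histories lie in disjoint sets of rounds. Between them, the trace waits at S^μ Z. At the start of a history it enters the counter c. It then remains at S^{μ−ν} c, where ν is the nominal value, passing from p through m to i at the root if necessary. This is possible because ν ≤ μ.

After the underflow, the trace is S^{μ+1} c. It follows the probe into z. The round is finite, so the probe ends in its zero branch, where the trace becomes S^d Z with d > μ. It then progresses to the proper subterm S^μ Z. ∎

**Proof of Theorem 6.3.** Suppose that such a g exists. Given 𝔐, compute R_𝔐 and the preproof of Lemma 6.2, and let ℓ bound their sizes. Search for a size-change proof of G(n₀, m) ≐ Z of size at most g(ℓ). Up to renaming there are finitely many candidates. Each can be checked, by Theorem 2.4(a) and because R_𝔐 terminates.

If 𝔐 accepts, the search succeeds by Lemma 6.2. If 𝔐 rejects, the equation is invalid by Lemma 6.1, so the search fails by Theorem 2.4(b).

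This gives a decidable set that contains every accepting two-counter machine and no rejecting one. Since two-counter machines effectively simulate Turing machines, it contradicts the recursive inseparability of acceptance and rejection [15]. ∎
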